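\documentclass[a4paper,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Vickrey prices and a right of appeal solve\\
King Solomon's dilemma for heterogeneous objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner wants to allocate finitely many awards efficiently and free of charge. Any award can be withheld, values are private and quasi-linear, and the efficient allocation is unique. Each agent knows her valuation and her own share of that allocation. We give a two-stage mechanism that implements this outcome after one round of weak dominance and three rounds of strict dominance. It needs no known gap between valuations and no prior, never subsidizes an agent, and uses lotteries only off the equilibrium path. No coalition can raise its total expected payoff by deviating. For bundles of distinct objects, for identical objects, and for yes-or-no awards, a variant needs only two strict rounds. No bounded mechanism without subsidies can reduce this to one, even for two agents and one object. If all rounds may use weak dominance, a deterministic mechanism solves the general problem in three rounds.

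\emph{Journal of Economic Literature} Classifications: C72, D44, D61, D82.
\end{abstract}

\section{Introduction}

Consider King Solomon's problem when the disputed objects differ from one another. An estate is to be divided, and a claimant may deserve any bundle of its items, which may be substitutes or complements for her. The planner wants the allocation of highest total value, with no money changing hands. We make two informational assumptions. First, it is commonly known that this allocation is unique, though the runner-up may be arbitrarily close in value. Second, each agent knows her valuation and her \emph{entitlement}, that is, what she receives in this allocation.

The mechanism asks each agent to name a claim, and allows her to \emph{appeal} by naming a second award. If the claims are compatible and nobody appeals, they are granted for free. Otherwise the agents submit bids, and each must, with some probability, buy what she named at a price computed from the others' bids.

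This mechanism solves the problem under any feasibility constraint that lets the planner withhold awards. It takes one round of elimination of weakly dominated strategies and three rounds of elimination of strictly dominated ones. For distinct objects with arbitrary valuations over bundles, for identical objects with multi-unit demands, and for yes-or-no awards, a variant takes only two strict rounds (Proposition~\ref{main}). Both use lotteries off the equilibrium path, and neither ever pays an agent.

Heterogeneity creates a difficulty: an agent who gives up her entitlement may still get something valuable for free. Suppose three agents want at most one object each and value the objects $(\alpha,\beta)$ at $(10,7)$, $(9,8)$ and $(6,6)$. Agent~1 is entitled to $\alpha$. If agent~2 claims $\alpha$ and agent~3 claims nothing, agent~1 can obtain a payoff of $7$ by settling for $\beta$. Provoking a Vickrey--Clarke--Groves (VCG) auction among all three would give her only $3$.

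An appeal removes this temptation. The appellant keeps her claim with high probability. When she receives the other award instead, she pays only the others' loss \emph{relative to their claims}, which is $1$ in the example. So no agent settles for less than her entitlement without appealing. But if nobody settles for less, compatible claims must form the efficient allocation. False claims then always lead to a dispute, where they are costly. Once they are gone, appeals have no use.

\bigskip

\citet{glazer-ma} and \citet{moore} solve the one-object problem under complete information. With agents who know only their own valuation and whether they deserve an object, \citet{perry-reny} and \citet{olszewski} solve it by iterated weak dominance. Olszewski's mechanism, which \citet{bag-sabourian} extend to $k$ identical objects, involves subsidies off the equilibrium path.

The closest results are those of \citet{qin-yang} and \citet{mihara}. Both treat $k$ identical objects and unit demands, and both use weak dominance in the first round only. Mihara's auction with an entry fee takes two strict rounds and requires a known positive gap between the $k$th and $(k+1)$st valuations. Qin and Yang need no gap, but their agents must make optimal guesses about rival bids under subjective probabilities. Proposition~\ref{main} needs neither the gap nor the guesses, and keeps Mihara's number of rounds on a much larger class of problems. We know of no earlier solution for heterogeneous objects under these informational assumptions.

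Later work on a single good changes the preferences or the information \citep{guha,gans-holden,makihara}. \citet{cks} implement general incentive compatible rules with small transfers, by mechanisms built on a given Bayesian type space. Our mechanisms depend only on the feasible set. Several ingredients are borrowed. Keeping an auction in reserve behind a stage of claims follows Mihara and his predecessors. The prices derive from \citet{vickrey}, \citet{clarke} and \citet{groves}, and the random offer that elicits bids is that of \citet{bdm}. Appeals resemble the challenges of \citet{moore-repullo}.

Section~\ref{discussion} contains three further results. A deterministic mechanism solves the general problem in three rounds of weak dominance (Proposition~\ref{det}). One strict round after the weak one is not enough for bounded mechanisms without subsidies (Proposition~\ref{lower}). Finally, our general mechanism withstands bribery within coalitions of any size (Proposition~\ref{bribes}), a property Mihara proves for pairs in his auction.

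\section{Framework}\label{framework}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of agents. Agent $i$ has a finite set $X_i$ of \emph{awards}, consisting of the null award $0$ and at least one other. The set $A\subseteq X_1\times\dots\times X_n$ of \emph{feasible allocations} satisfies:
\begin{itemize}
\item[(A1)] replacing a component of a feasible allocation by $0$ leaves it feasible;
\item[(A2)] giving any $y\in X_i$ to agent $i$ and $0$ to everyone else is feasible.
\end{itemize}
A \emph{valuation} is a function $v_i\colon X_i\to\R$ with $v_i(0)=0$. It need not be monotone or nonnegative. An agent's payoff is the value of her award minus her payment. Lotteries are ranked by expected payoff (but see Remark~\ref{risk}).

Let $Q$ be any nonempty set of valuation profiles such that, for each $v\in Q$, the total value $\sum_i v_i(x_i)$ has a unique maximizer $a(v)$ on $A$. Nature chooses $v\in Q$, and agent $i$ observes her \emph{type} $\theta_i(v)=(v_i,a_i(v))$. This structure is common knowledge among the agents. The planner needs to know only $A$. The \emph{problem} $(A,Q)$ is to bring about $a(v)$ with no payments at every $v\in Q$. Note that $v_i(a_i(v))\ge0$ by (A1).

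The \emph{$k$-object problem}, for $0<k<n$, has $X_i=\{0,1\}$ and $A=\{x:\sum_i x_i\le k\}$. At each of its profiles the $k$ highest valuations are positive and strictly exceed the rest. \citet{mihara} treats the case in which they exceed the rest by more than a known $\delta>0$.

For $c\in X_1\times\dots\times X_n$, feasible or not, put
\[
K_i(c_{-i})=\{y\in X_i:(y,c_{-i})\in A\},\qquad
P(c)=\{i:K_i(c_{-i})\neq\emptyset\}.
\]
A nonempty $K_i(c_{-i})$ contains $0$. When $c\notin A$, the set $P(c)$ consists of the agents who could restore feasibility alone. Call the problem \emph{splittable} if, whenever $c\notin A$ and $|P(c)|\ge2$, there is a partition of $P(c)$ into nonempty sets $G$ and $G'$ such that
\begin{equation}\label{split}
(r_G,c_{-G})\in A\quad\text{and}\quad(r_{G'},c_{-G'})\in A
\end{equation}
for all choices of $r_i\in K_i(c_{-i})$, $i\in P(c)$. The following problems are splittable.

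\begin{itemize}
\item \emph{Distinct objects.} Each $X_i$ is a family of subsets of a finite set, with $0=\emptyset$, and feasibility means pairwise disjointness. If $c\notin A$, two agents' bundles overlap, and $P(c)$ contains no third agent. Take $G$ and $G'$ to be singletons.
\item \emph{Identical objects.} Here $X_i\subseteq\{0,\dots,k\}$ and $A=\{x:\sum_i x_i\le k\}$. If $c\notin A$, every $r_i\in K_i(c_{-i})$ is less than $c_i$, so any partition works. This includes the $k$-object problem.
\item \emph{Yes-or-no awards.} Here $X_i=\{0,1\}$ and $A$ is any set satisfying (A1) and (A2). If $c\notin A$, then $K_i(c_{-i})=\{0\}$ for $i\in P(c)$, so any partition works by (A1).
\end{itemize}

\section{The Solution}\label{solution}

We define a mechanism $\M$ for all problems and a variant $\M^*$ for splittable ones. They differ in one clause.

In \emph{Stage}~1, the agents simultaneously name pairs $(c_i,d_i)\in X_i\times X_i$. We call $c_i$ the \emph{claim} of agent $i$, and say that she \emph{appeals} if $d_i\ne c_i$. If nobody appeals and $c\in A$, the allocation is $c$ and there are no payments. Otherwise all agents go to Stage~2, learning only that it has been reached.

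In \emph{Stage}~2, each agent submits a sealed \emph{bid} $b_i\colon X_i\to[0,\infty)$ with $b_i(0)=0$. A strategy, or \emph{message}, is thus a triple $s_i=(c_i,d_i,b_i)$. For each $i$ and $y\in X_i$, the planner computes
\begin{align*}
W_i(y)&=\max\Big\{\sum_{j\ne i}b_j(x_j):x\in A,\ x_i=y\Big\}, &
B_i&=\sum_{j\ne i}b_j(c_j),\\
p_i(y)&=W_i(0)-W_i(y), &
q_i(y)&=\max\{B_i-W_i(y),0\}.
\end{align*}
None of these depends on $s_i$. The VCG price $p_i(y)$ is nonnegative by (A1). The price $q_i(y)$ vanishes for $y\in K_i:=K_i(c_{-i})$.

Agent $i$ is \emph{protected}
\begin{itemize}
\item in $\M$, if no other agent appeals and $c\in A$;
\item in $\M^*$, if no other agent appeals and $K_i\ne\emptyset$.
\end{itemize}
For a protected agent, let $z_i=c_i$ if $c\in A$. Otherwise let $z_i$ maximize $b_i$ on $K_i$, with ties broken by a fixed order that puts $0$ first. In either case $z_i\in K_i$.

Put $\epsilon=1/(4n)$. Each agent faces the lottery in Table~\ref{lotteries}, and an unprotected agent also pays the \emph{fee} $B_i$. In the \emph{random offer}, $y$ is drawn uniformly from $X_i\setminus\{0\}$, and $\tau>0$ is drawn independently from an exponential distribution. If $y\in K_i$ and $b_i(y)>p_i(y)+\tau$, agent $i$ receives $y$ at the price $p_i(y)+\tau$. Otherwise she receives nothing.

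\begin{table}[ht]
\centering
\begin{tabular}{c|cl|cl}
Line & \multicolumn{2}{c|}{Protected agent} & \multicolumn{2}{c}{Unprotected agent}\\ \hline
1 & $1/4$ & $c_i$ at price $q_i(c_i)$ & $\epsilon$ & $c_i$ at price $p_i(c_i)$\\
2 & $1/4$ & $d_i$ at price $q_i(d_i)$ & $\epsilon$ & $d_i$ at price $p_i(d_i)$\\
3 & $1/2$ & $z_i$ for free & $\epsilon$ & the random offer\\
4 & & & $1-3\epsilon$ & nothing
\end{tabular}
\caption{Probabilities and outcomes for agent $i$.}\label{lotteries}
\end{table}

If nobody appeals and $c\in A$, everyone is protected and the table gives $c$ for free. So the table describes the payoffs at \emph{all} message profiles. No agent's payment is ever negative, and we call such a mechanism \emph{subsidy-free}. It remains to check that the individual lotteries fit together.

\begin{lemma}\label{feasible}
For $\M$ in any problem, and for $\M^*$ in any splittable problem, the lotteries in Table~\ref{lotteries} can be run jointly so that the allocation always lies in $A$.
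\end{lemma}

\begin{proof}
Agents receive $0$ unless stated otherwise, and we use (A1) and (A2) freely.

If nobody is protected, assign lines 1--3 of the $n$ agents to $3n$ disjoint events of probability $\epsilon$ each. At most one agent is then served at a time.

Suppose exactly one agent $j$ is protected. Then $d_i=c_i$ for all $i\ne j$. Partition the probability space according to the three lines of $j$. Inside her line~3, take an event of probability $2\epsilon$ on which all other agents receive their claims. This covers their lines 1 and~2, and $(z_j,c_{-j})\in A$. Inside her line~1, take $n-1$ disjoint events of probability $\epsilon$ for the others' random offers. An award $y\in K_i(c_{-i})$ is compatible with $j$ holding $c_j$.

Suppose at least two agents are protected. Then nobody appeals, and if $c\in A$ the allocation is $c$. If $c\notin A$, the mechanism is $\M^*$ and the protected agents form $P(c)$. Toss a fair coin between the two allocations in (\ref{split}), with $r_i=z_i$. Give the protected agents their components of the selected allocation, so that each gets $z_i$ and $c_i$ with probability $1/2$ each. Give the unprotected agents their components $c_i$ on an event of probability $2\epsilon$. Their random offers yield nothing, since their sets $K_i$ are empty.
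\end{proof}

\bigskip

We next define the solution concept. Let $S_i^0[\theta_i]$ be the set of all messages of agent $i$. Given the sets $S_j^t[\theta_j]$ that remain after round $t$, type $\theta_i$ regards as possible the profiles in
\[
S_{-i}^t[\theta_i]=\bigcup_{v\in Q:\ \theta_i(v)=\theta_i}\ \prod_{j\ne i}S_j^t[\theta_j(v)].
\]
One message \emph{matches} another against a set of profiles if its payoff is at least as high at each of them. It \emph{weakly dominates} the other if, in addition, its payoff is higher at some of them. It \emph{strictly dominates} the other if its payoff is higher at all of them.

If round $t+1$ is \emph{weak}, it removes from each $S_i^t[\theta_i]$ all messages weakly dominated against $S_{-i}^t[\theta_i]$ by a member of $S_i^t[\theta_i]$. A \emph{strict} round does the same with strict dominance. A mechanism \emph{solves} the problem in a given sequence of $T$ rounds if, for every $v\in Q$, the set $\prod_iS_i^T[\theta_i(v)]$ is nonempty and each of its members yields $a(v)$ with certainty and without payments. Further rounds then remove nothing. With all rounds weak, this is implementation in iteratively undominated strategies as defined by \citet{mihara}. One weak round followed by strict ones is the procedure of \citet{dekel-fudenberg}, here with domination by pure strategies.

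\begin{lemma}\label{replace}
Suppose each type has a finite set $F$ of messages such that every message outside $F$ is weakly dominated, against all profiles, by a member of $F$. Let round~1 be weak. Then for every $t\ge1$, every message of agent $i$ is matched against $S_{-i}^t[\theta_i]$ by a member of $S_i^t[\theta_i]$.
\end{lemma}

\begin{proof}
Against a nonempty set of profiles, both dominance relations are transitive and irreflexive. Hence every message is matched against all profiles by a member of $F$ that no member of $F$ weakly dominates. By transitivity no message outside $F$ dominates it either, so it survives round~1. From then on the remaining sets are finite. A message removed in round $t+1$ is therefore dominated against $S_{-i}^t[\theta_i]$ by one that survives that round. Since $S_{-i}^{t+1}[\theta_i]\subseteq S_{-i}^t[\theta_i]$, the assertion and the nonemptiness of all the sets follow together by induction.
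\end{proof}

When the lemma applies, no set becomes empty. Moreover, to remove a message it is enough to dominate it by \emph{any} message, remaining or not.

Write $v_i^+=\max\{v_i,0\}$. The \emph{honest message} of type $(v_i,a_i)$ is $h_i=(a_i,a_i,v_i^+)$.

\begin{prop}\label{main}
Let $(A,Q)$ be a problem as in Section~\ref{framework}.
\begin{itemize}
\item[\textup{(i)}] The subsidy-free mechanism $\M$ solves it in one weak round followed by three strict rounds.
\item[\textup{(ii)}] If it is splittable, the subsidy-free mechanism $\M^*$ solves it in one weak round followed by two strict rounds.
\end{itemize}
In both cases each type is left with her honest message alone. The same holds if any of the strict rounds are replaced by weak ones.
\end{prop}

\begin{proof}
We treat the two mechanisms together until the third round.

\emph{The first round removes every message with $b_i\ne v_i^+$.}
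An agent's bid affects her own lottery in only two places: the choice of $z_i$ when $c\notin A$, and the response to the random offer. The bid $v_i^+$ is optimal in both. It selects a $v_i$-best member of $K_i$, because $0\in K_i$ and ties favor $0$. It accepts an available offer exactly when $v_i(y)$ exceeds the price, because that price is positive. So $(c_i,d_i,v_i^+)$ matches $(c_i,d_i,b_i)$ against all profiles.

Now let $b_i(y)\ne v_i^+(y)$, and let every other agent claim $0$, appeal, and bid zero on everything. Then $i$ is unprotected, $K_i=X_i$ and $p_i=0$. With positive probability, $y$ is drawn and $\tau$ lies strictly between $b_i(y)$ and $v_i^+(y)$. In that event $b_i$ either accepts a loss or declines a gain. This proves weak dominance, and Lemma~\ref{replace} applies with $F=\{(c_i,d_i,v_i^+):c_i,d_i\in X_i\}$.

\medskip
\emph{Comparisons when bids are truthful.}
Fix a type $\theta_i$, any $v\in Q$ with $\theta_i(v)=\theta_i$, and any messages of the others with $b_j=v_j^+$. Write $a=a(v)$. Awards of negative value can be withheld by (A1), so $W_i$ is unchanged if each $v_j^+$ is replaced by $v_j$. Thus $v_i(y)+W_i(y)$ is the highest total value among feasible allocations that give $y$ to $i$. By the uniqueness of $a$,
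\begin{equation}\label{best}
v_i(y)+W_i(y)<v_i(a_i)+W_i(a_i)\quad\text{for }y\ne a_i,
\end{equation}
and $W_i(a_i)=\sum_{j\ne i}v_j(a_j)$. The payoffs from buying $y$ at the two prices are
\begin{align*}
\pi(y)&=v_i(y)-p_i(y)=v_i(y)+W_i(y)-W_i(0),\\
\phi(y)&=v_i(y)-q_i(y)=\min\{v_i(y),\ v_i(y)+W_i(y)-B_i\}.
\end{align*}
Say that agent $j$ \emph{underclaims} if $v_j(c_j)<v_j(a_j)$. We establish five facts, in which $s_i=(c_i,d_i,v_i^+)$ denotes a message different from $h_i$.

\smallskip
(a) \emph{If $y\ne a_i$, then $\pi(y)<\pi(a_i)$. Also $0\le\pi(a_i)\le v_i(a_i)$.}
This follows from (\ref{best}), $\pi(0)=0$ and $p_i\ge0$.

\smallskip
(b) \emph{If $v_i(y)<v_i(a_i)$, then $\phi(y)<\phi(a_i)$.}
Both terms in the minimum are strictly larger at $a_i$, the second by (\ref{best}).

\smallskip
(c) \emph{Suppose no other agent underclaims, and let $y\ne a_i$. Then $\phi(y)<\phi(a_i)$. If also $y\in K_i$, then $v_i(y)<v_i(a_i)$.}
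Here $B_i\ge\sum_{j\ne i}v_j(c_j)\ge W_i(a_i)$, so
\[
\phi(a_i)=v_i(a_i)+W_i(a_i)-B_i>v_i(y)+W_i(y)-B_i\ge\phi(y).
\]
If $y\in K_i$ and $v_i(y)\ge v_i(a_i)$, then $(y,c_{-i})$ is feasible, differs from $a$, and has at least the total value of $a$. This contradicts uniqueness.

\smallskip
(d) \emph{If $s_i$ leaves $i$ unprotected, then $h_i$ is strictly better than $s_i$.}
Suppose first that $h_i$ leaves her unprotected too. The fee and the random offer are then the same under both messages, and $\pi(c_i)+\pi(d_i)<2\pi(a_i)$ by (a). Suppose instead that $h_i$ makes her protected. Protection in $\M^*$ does not depend on one's own message, so the mechanism is $\M$. Under $h_i$, then, nobody appeals and the claims are feasible, and she gets $v_i(a_i)$ for sure. Under $s_i$, by (a), every line gives her at most $\pi(a_i)\le v_i(a_i)$ before the fee, and line~1 or line~2 gives strictly less.

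\smallskip
(e) \emph{If no other agent underclaims and both $s_i$ and $h_i$ make $i$ protected, then $h_i$ is strictly better than $s_i$.}
On lines 1 and~2 we have $\phi(c_i)+\phi(d_i)<2\phi(a_i)$ by (c). On line~3, $s_i$ gives her some member of $K_i$, while $h_i$ gives her a $v_i$-best one. Indeed, if $a_i\in K_i$ she gets $a_i$, which is best by (c). Otherwise her truthful bid selects a best member.

\medskip
Since $v$ was arbitrary, these facts apply to every profile that type $\theta_i$ regards as possible after round~1. She need not know which one she faces.

\medskip
\emph{The second round removes every message that underclaims without appealing.}
Let $v_i(c_i)<v_i(a_i)$. Replacing $(c_i,c_i,v_i^+)$ by $(c_i,a_i,v_i^+)$ does not affect whether $i$ is protected, and changes only line~2 of her lottery. That line improves strictly, by (a) if she is unprotected and by (b) if she is protected. So the dominance is strict. From now on, whenever $i$ is protected, no other agent underclaims.

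\medskip
\emph{In $\M^*$, the third round removes every message other than $h_i$.}
Whether $i$ is protected depends only on the others' messages. If she is not, (d) applies. If she is, (e) applies. Hence $h_i$ strictly dominates every other remaining message.

\medskip
\emph{In $\M$, the third round removes every message other than $h_i$ that does not appeal.}
Let $(c_i,c_i,v_i^+)$, with $c_i\ne a_i$, remain after round~2. Then $v_i(c_i)\ge v_i(a_i)$. If this message made $i$ protected, we would have $c_i\in K_i$ with no other agent underclaiming, contrary to (c). So it always leaves her unprotected, and $h_i$ strictly dominates it by (d).

\medskip
\emph{In $\M$, the fourth round removes every appeal.}
Let $s_i$ appeal. If it leaves $i$ unprotected, (d) applies. If it makes her protected, no other agent appeals, so $c_{-i}=a_{-i}$ by round~3. Then $h_i$ also makes her protected, and (e) applies. Hence $h_i$ strictly dominates $s_i$.

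\medskip
By Lemma~\ref{replace} some message remains, and it can only be $h_i$. The honest profile ends the game at Stage~1 with the allocation $a(v)$ and no payments. After round~1 we used only Lemma~\ref{replace} and the removal of strictly dominated messages, so the proof also covers weak rounds.
\end{proof}

\begin{remark}\label{risk}
Risk neutrality is not needed for Proposition~\ref{main}. Each comparison in the proof either holds line by line with unchanged probabilities, or sets a sure payoff against a lottery that never exceeds it. Each strict comparison is therefore a strict first-order stochastic dominance. The proof applies to any complete and transitive ranking of distributions of net payoff that is strictly increasing in that order. The fee is not needed either: we used only that it is nonnegative and that its amount is independent of the payer's message. Its purpose is to deter collusion.
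\end{remark}

\section{Discussion}\label{discussion}

Table~\ref{comparison} sets Mihara's auction beside our mechanisms. It raises three questions, which we take in turn: whether lotteries can be avoided, whether fewer rounds would do, and whether his stability against bribes carries over.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
Mechanism & Problems & Known gap & Lotteries & Rounds\\ \hline
Mihara's & $k$-object & needed & no & 1 weak, 2 strict\\
$\M^*$ & splittable & not needed & off path & 1 weak, 2 strict\\
$\M$ & all & not needed & off path & 1 weak, 3 strict\\
$\D$ (below) & all & not needed & no & 3 weak
\end{tabular}
\caption{Four subsidy-free mechanisms.}\label{comparison}
\end{table}

Lotteries can be avoided if the later rounds may be weak. The idea is to let a neighbor, instead of chance, test an agent's reports. Tests that matter only against off-path messages are familiar from \citet{abreu-matsushima} and \citet{sjostrom}.

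In the mechanism $\D$, agents are indexed modulo $n$. Agent $i$ sends either an \emph{offer} $(y,\tau)$, with $y\in X_{i+1}\setminus\{0\}$ and $\tau>0$, or a message $(c_i,d_i,b_i,e_i)$. Here $c_i,d_i\in X_i$, $b_i$ is a bid, and $e_i\in\{0,1\}$. She \emph{audits} if $e_i=1$. Awards and payments not specified below are zero.

\begin{enumerate}
\item Suppose someone makes an offer. Each agent who does so pays $2$, and each agent with $e_i=0$ pays $1$. If the only offer is $(y,\tau)$ from agent $i-1$, and $b_i(y)>\tau$, then $i$ also buys $y$ at the price $\tau$.
\item Suppose nobody makes an offer but someone audits. Each auditor pays $1$. If $i-1$ is the only auditor, then $i$ buys $d_i$ at the price $p_i(d_i)$.
\item Suppose there are no offers and no audits. Each agent $i$ for whom $c_{-i}=d_{-i}$ receives $c_i$ for free if $c\in A$, and pays $1$ if $c\notin A$.
\end{enumerate}
The allocation is always feasible by (A1) and (A2).

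\begin{prop}\label{det}
The deterministic, subsidy-free mechanism $\D$ solves every problem of Section~\ref{framework} in three weak rounds.
\end{prop}

\begin{proof}
\emph{First round.} An offer yields $-2$, while an audit with the bid $v_i^+$ yields at least $-1$. An agent's bid affects her payoff only through a purchase under rule~1. There $v_i^+$ is optimal, and any other bid is strictly worse against some offer. So offers and bids other than $v_i^+$ are removed, and Lemma~\ref{replace} applies.

Audits with the bid $v_i^+$ survive. They all have the same payoffs and match every other audit. Against a profile containing an offer, they are strictly better than every message that does not audit.

Let $h_i=(a_i,a_i,v_i^+,0)$, and take $v\in Q$ consistent with the type of $i$. Let $\sigma$ be the profile in which each $j\ne i$ sends $h_j$. Let $\sigma'$ be the same profile except that $e_{i-1}=1$. Against $\sigma$, a message with $e_i=0$ yields $v_i(c_i)$ if $(c_i,a_{-i})\in A$, and $-1$ otherwise. Audits and offers yield negative payoffs. So the best replies to $\sigma$ are exactly the messages with $c_i=a_i$ and $e_i=0$. Against $\sigma'$, a message with $e_i=0$ yields $\pi(d_i)$, which by fact~(a) is uniquely maximized at $d_i=a_i$.

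A message that matches $h_i$ against both $\sigma$ and $\sigma'$ therefore has the form $(a_i,a_i,b_i,0)$, and $h_i$ matches such a message everywhere. Hence $h_i$ survives any round in which $\sigma$ and $\sigma'$ are possible. This holds in round~1 for all types, and consequently in round~2.

\emph{Second round.} No offers remain. An audit now yields $-1$, while $h_i$ yields at least $-1$, and more against $\sigma$. So audits are removed. For a message with $e_i=0$, the component $d_i$ affects the sender's payoff only when $i-1$ is the sole auditor, as in $\sigma'$. Her payoff is then $\pi(d_i)$. By fact~(a), a message with $d_i\ne a_i$ is weakly dominated by the same message with $d_i=a_i$.

\emph{Third round.} Now rule~3 applies and $d=a(v)$. If $c_{-i}\ne a_{-i}$, agent $i$ gets payoff $0$ whatever she claims. If $c_{-i}=a_{-i}$, the claim $a_i$ is strictly best, and this case is possible because $\sigma$ remains. So only $h_i$ survives. The profile $(h_1,\dots,h_n)$ yields $a(v)$ without payments.
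\end{proof}

\bigskip

We turn to the number of rounds. Following \citet{jackson}, call a mechanism \emph{bounded} if, at each valuation, every weakly dominated message is weakly dominated by an undominated one. The proof of Lemma~\ref{replace} shows that our mechanisms are bounded. Within this class, Proposition~\ref{main}(ii) cannot be shortened, even when a gap is known.

\begin{prop}\label{lower}
Consider two agents and one object, and let $Q$ contain the six pairs of distinct valuations from $\{1,2,3\}$. No bounded, subsidy-free mechanism, with or without lotteries, solves this problem in one weak round followed by one strict round.
\end{prop}

\begin{proof}
Suppose one does. Write a type as $(w,1)$ or $(w,0)$, where $w$ is the value of the object. Let $\{i,j\}=\{1,2\}$. A message in $S_i^2[(3,1)]$ wins the object for free against every member of
\[
L_j=S_j^2[(1,0)]\cup S_j^2[(2,0)].
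\]
By boundedness, at valuation $1$ this message is matched by an undominated message $s_i$. Without subsidies, the payoff at valuation $1$ is at most $1$, and it equals $1$ only if the object is won with probability one. So $s_i$ attains this maximum, and wins with probability one, against all of $L_j$.

Round~1 depends only on an agent's valuation, so $S_j^2[(2,0)]\subseteq S_j^1[(2,0)]=S_j^1[(2,1)]$. Type $(1,0)$ of agent $i$ regards type $(2,1)$ of agent $j$ as possible. Thus $s_i$ attains the maximal payoff against a message that is still possible in round~2, and it is not strictly dominated. It follows that $s_i\in S_i^2[(1,0)]\subseteq L_i$.

This holds for both agents. At the profile $(s_1,s_2)$, each of them therefore wins the single object with probability one, which is impossible.
\end{proof}

We do not know whether the third strict round in Proposition~\ref{main}(i) is necessary for some problem that is not splittable.

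\bigskip

Finally, suppose agents can coordinate their messages and make side payments. Call a message profile \emph{stable} at $v$ if no coalition can raise the sum of its members' expected payoffs by changing their messages. No system of bribes can then make all members better off.

\begin{prop}\label{bribes}
In $\M$, for every problem and every $v\in Q$, the honest profile is stable. The same holds in $\M^*$ for distinct objects and for the $k$-object problem.
\end{prop}

\begin{proof}
Let a coalition $J$ deviate while the others remain honest. Write $a=a(v)$. We must show that the coalition's total expected payoff is at most $V_J=\sum_{i\in J}v_i(a_i)$. Recall that all payments are nonnegative.

Suppose some $i\in J$ is unprotected. Since bids are nonnegative, her fee is at least $\sum_{j\notin J}v_j(a_j)$. By (A1) and efficiency, every realized allocation $x$ satisfies $\sum_{j\in J}v_j(x_j)\le\sum_{j\in N}v_j(a_j)$. Subtracting the fee gives the bound.

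Suppose all members of $J$ are protected. If $|J|=1$, the bound follows from the optimality of truthful bids and fact~(e). If $|J|\ge2$, nobody appeals. If moreover $c\in A$, the allocation is $(c_J,a_{-J})$, and efficiency gives $\sum_{i\in J}v_i(c_i)\le V_J$. This completes the proof for $\M$.

In $\M^*$ there remains the case $c\notin A$, $J\subseteq P(c)$ and $|J|\ge2$. With distinct objects, this forces $J=P(c)$. Both allocations in (\ref{split}) then give the outsiders $a_{-J}$, so each gives $J$ a total value of at most $V_J$.

In the $k$-object problem, exactly $k+1$ agents claim an object, and they include all of $J$. Let $H$ be the set of the $k$ entitled agents. The claimants are $J\cup H$, so $J$ has exactly one member $\ell$ outside $H$. It also has a member in $H$, whence $v_\ell(1)<V_J$. Each member of $J$ receives an object with probability $1/2$. The total expected payoff is thus at most $(V_J+v_\ell(1))/2<V_J$.
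\end{proof}

\end{document}
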